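# Throughput, Variance, and Learning: The Second-Order Capacity Region of Finite-State Wireless Networks with Unknown Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order network optimization chooses a mean and a temporal variance for each client, and existing policies need the channel statistics to realize that choice. We determine what a single policy can achieve without them. The network is a finite, communicating, unichain Markov decision model whose transition probabilities have fixed support and a regular analytic parametrization. Performance is required at almost every parameter, with cumulative bias $o(\sqrt T)$ over $T$ slots. We characterize the achievable means and variances exactly, including on the boundary of the throughput region. The central constraint bounds a client's variance from below by the sensitivity of its throughput to the unknown parameter. For smooth, strongly concave utilities, this gives the best constant in the mean-square convergence of network utility maximization (NUM). For one access point with observed ON-OFF channels and interior throughputs, we obtain the region in closed form. There, the smooth, nondegenerate designs that stay on the known-statistics variance frontier are, locally, exactly those of NUM. For $N$ links with unknown reliabilities bounded away from zero and one, proportional fairness forces variances of order $1/N$, compared with $1/N^2$ when the reliabilities are known.

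## I. Introduction

The two main theories of wireless scheduling ask very different things of the controller. Algorithms for network utility maximization (NUM) find the optimal throughputs without being told the channel statistics [5]–[7]. The second-order theory of Guo et al. [1] also controls the temporal variance of each client, which it uses to model age-of-information (AoI) and video outage. Its policy and those of its successors [2], [3], however, start from targets computed from the true statistics. Can means and variances still be chosen separately when the statistics must be learned?

In general they cannot. Suppose that a client's long-term throughput must depend on the channel law. A random fluctuation of the channel is indistinguishable from a small change in that law. A policy that responds to the change must therefore pass the fluctuation on to the client.

We develop this observation into an exact capacity theorem. The model is a finite unichain Markov decision process with an unknown parameter $\theta$, under assumptions (A1)–(A2) below. It allows general interference constraints, observed Markov fading, and links that are learned only by using them. Theorems 1 and 2 characterize the functions $\mu_n(\theta)$ and $\sigma_n^2(\theta)$ that one policy can deliver as means and variances for almost every $\theta$, with cumulative bias $o(\sqrt T)$. We assume neither smoothness of these functions nor that the means are interior.

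The answer is explicit at interior means in the ON-OFF model of [1]. Let $m$ and $v^2$ be the mean and temporal variance of the total service, and let $I$ be the Fisher information of the channel. Put $c_n=\nabla\mu_n^\top I^{-1}\nabla\mu_n$ and $c=\nabla m^\top I^{-1}\nabla m$. The achievable variances are those with $\sigma_n^2\ge c_n$ and

$$\sum_{n=1}^N\sqrt{\sigma_n^2-c_n}\ \ge\ \sqrt{v^2-c}.$$

With no unknown parameter, this is the condition $\sum_n\sigma_n\ge v$ of [1]. When the whole transition matrix is unknown, the right side is zero, and the throughput function alone determines the least variance of every client.

We draw three further consequences.

* For smooth, strongly concave utilities, the least mean-square throughput error of a NUM algorithm satisfying the bias condition is asymptotically $\kappa(\theta)/T$ for almost every $\theta$. The constant is the value of a finite convex program.
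* In the ON-OFF model, a smooth, nondegenerate design with interior means can locally stay on the frontier $\sum_n\sigma_n=v$ exactly when it comes from NUM. For Gilbert–Elliott channels and unequal weights, no policy attains an interior optimum of the AoI objective of [1] on a parameter set of positive measure.
* For $N$ links with reliabilities bounded away from zero and one, learning proportional fairness multiplies the variance by order $N$. For schedulers with bounded lag, we also bound the actual video outage from below, even when fairness is only approximate.

Section II defines the model, and Section III presents two examples. Section IV proves the outer bound. Section V gives a policy that meets it. Section VI derives the consequences, Section VII discusses related work, and Section VIII concludes.

## II. System Model for Second-Order Optimization with Unknown Statistics

A network serves $N$ clients and has finitely many states and actions. The initial state $S_0$ is fixed. In slot $t$, the controller sees $S_{t-1}$ and chooses an action. Let $K_t$ be the resulting state-action pair, and let $\mathcal K$ be the set of all pairs $k=(s,a)$. The next state $S_t$ has law $P_\theta(\cdot|K_t)$, and the clients receive $Z(t)=z(K_t,S_t)\in\mathbb R^N$. We assume the following.

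* **(A1)** The parameter ranges over an open set $\Theta\subseteq\mathbb R^M$. The map $\theta\mapsto P_\theta$ is real analytic and injective, with injective derivative. The set of possible transitions does not depend on $\theta$.
* **(A2)** Every stationary policy, randomized or not, has one recurrent class. Under uniformly random actions, the chain is irreducible.

Sums over transitions include only possible transitions. A *policy* may use the whole history and its own randomness, but it is not given $\theta$.

A *profile* is a measurable map $(\mu,\sigma^2):\Theta_0\to\mathbb R^N\times[0,\infty)^N$ on a measurable set $\Theta_0\subseteq\Theta$. Write $D(T)=\sum_{t\le T}Z(t)-T\mu(\theta)$.

**Definition 1 (Blind second-order capacity region).** A profile is in the region if there is one policy such that, for almost every $\theta\in\Theta_0$,

$$\limsup_{T\to\infty}E_\theta[D_n(T)^2]/T\le\sigma_n^2(\theta)\quad\text{for all }n,\tag{1}$$

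$$E_\theta[D(T)]=o(\sqrt T).\tag{2}$$

Condition (2) follows from (1) whenever $D(T)/\sqrt T$ has a centered limit law.

We next describe the first-order quantities. Let $\mathcal X(\theta)$ be the set of probability vectors $x$ on $\mathcal K$ satisfying

$$\sum_kx(k)P_\theta(s|k)=\sum_ax(s,a)\quad\text{for all }s.\tag{3}$$

The *throughput* of $x$ is $\sum_kx(k)r_\theta(k)$, where $r_\theta(k)=\sum_{s'}P_\theta(s'|k)z(k,s')$. The *policy of $x$* chooses actions in proportion to $x(s,\cdot)$ and uses a fixed default action where this vector vanishes. Its stationary state-action frequencies are $x$. The vertices of $\mathcal X(\theta)$ come from deterministic stationary policies [9].

Let $\mathcal X(\theta,\mu)$ contain the vectors in $\mathcal X(\theta)$ with throughput $\mu(\theta)$. A pair is *usable* if some such vector gives it positive mass. Let $F=F(\theta)$ be the set of usable pairs. When $\mathcal X(\theta,\mu)$ is nonempty, it contains a vector $x^\circ$ whose support is exactly $F$.

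A function $f(k,s')$ is *centered* if $\sum_{s'}P_\theta(s'|k)f(k,s')=0$ for every $k$. Then $W_f(T)=\sum_{t\le T}f(K_t,S_t)$ is a martingale. Define

$$\langle f,f'\rangle_x=\sum_{k,s'}x(k)P_\theta(s'|k)f(k,s')f'(k,s'),\qquad \|f\|_x^2=\langle f,f\rangle_x.$$

The scores $\psi_i=\partial\log P_\theta/\partial\theta_i$ are centered. Their Gram matrix $I_x$ is the Fisher information.

Some combinations of deliveries cannot be changed by choosing among usable pairs. A *conservation law* is a pair $(w,\phi)$ such that $w\in\mathbb R^N$,

$$\phi((s,a),s')=w\cdot\big(z((s,a),s')-\mu(\theta)\big)+h(s')-h(s)\tag{4}$$

for some function $h$, and $\phi$ is centered at every $k\in F$. By telescoping,

$$w\cdot D(T)=\sum_{t\le T}\phi(K_t,S_t)+O(1).\tag{5}$$

Let $\mathcal N_\theta$ be the space of signed vectors $\xi$ that are supported on $F$, sum to zero, and satisfy (3). Let $V_\theta=\{\sum_k\xi(k)r_\theta(k):\xi\in\mathcal N_\theta\}$.

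**Lemma 1.** *Suppose $\mathcal X(\theta,\mu)\ne\emptyset$. A vector $w$ belongs to a conservation law if and only if $w\perp V_\theta$. The restriction of $\phi$ to $F$ is then a linear function of $w$.*

*Proof.* The vector $(w\cdot r_\theta(k))_{k\in F}$ is orthogonal to $\mathcal N_\theta$ exactly when it is a linear combination of the constraints defining $\mathcal N_\theta$. This means that, for some $b$ and $h$,

$$w\cdot r_\theta(k)=b+h(s)-\sum_{s'}P_\theta(s'|k)h(s')\quad\text{on }F.$$

Averaging with $x^\circ$ gives $b=w\cdot\mu(\theta)$, which proves the first claim. If $w=0$, then $h$ is harmonic on the recurrent class of the policy of $x^\circ$. It is therefore constant there, and $\phi=0$ on $F$. ∎

**Definition 2.** A pair $(x,g)$ is *admissible* at $\theta$ if $x\in\mathcal X(\theta,\mu)$, the function $g=(g_1,\dots,g_N)$ is centered and vanishes where $x(k)=0$, and $\|w\cdot g-\phi\|_x=0$ for every conservation law.

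The function $g_n$ specifies how much of each random transition is passed on to client $n$.

Finally, a property holds *piecewise* if $\Theta_0$ is, up to a null set, a countable union of measurable *pieces* on each of which it holds. If the restriction of $\mu$ to each piece is differentiable, Lebesgue's density theorem makes its Jacobian $\nabla\mu$ unique almost everywhere. We write $\|P-P'\|$ for Euclidean distance and $\|P-P'\|_F$ for its restriction to the rows in $F$.

## III. Two Motivating Examples and Their Conservation Laws

### A. Observed ON-OFF Channels

This is the model of [1]. The state is an observed irreducible Markov chain that determines which clients are ON. The access point (AP) serves one ON client whenever there is one. An example is a set of independent Gilbert–Elliott channels with unknown transition probabilities $\theta\in(0,1)^{2N}$.

Let $m_A$ be the stationary probability that some client in $A$ is ON, and let $m=m_{\{1,\dots,N\}}$. By the max-flow min-cut theorem, the feasible throughputs satisfy exactly the constraints $\sum_{n\in A}\mu_n\le m_A$ and $\sum_n\mu_n=m$. Call $\mu$ *interior* if the inequalities are strict for nonempty proper $A$.

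An interior $\mu$ is a mixture that gives positive weight to the throughput of the uniformly random policy. Hence $F=\mathcal K$ and $V_\theta=\{y:\sum_ny_n=0\}$. Up to scaling, the only conservation law has $w=(1,\dots,1)$. By (5), the temporal variance of the total service is $v^2=\|\phi\|_x^2$. Neither $v^2$ nor $I=I_x$ depends on $x$, and $I$ is positive definite by (A1).

The stationary mean of $\phi$ under another parameter $\theta'$ is $m(\theta')-m(\theta)$. Differentiating at $\theta'=\theta$ and using that $\phi$ is centered gives

$$\nabla m=\langle\phi,\psi\rangle_x.\tag{6}$$

### B. Unreliable Links

This is the single-transmission model of [2], with $\theta=(p_1,\dots,p_N)\in(0,1)^N$. The AP selects one client $a$ in every slot, and the transmission succeeds with probability $p_a$. The state is the last outcome, 0 or 1.

Feasible throughputs satisfy $\sum_n\mu_n/p_n=1$. If they are all positive, then $F=\mathcal K$, and $I_x$ is diagonal with entries $\mu_n/(p_n^2(1-p_n))$. Up to scaling, the only conservation law is

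$$w_n=1/p_n,\qquad \phi=s'/p_a-1=\sum_n(1-p_n)\psi_n.\tag{7}$$

## IV. An Outer Bound of the Blind Second-Order Capacity Region

**Theorem 1.** *If a profile is in the region, then the following holds piecewise. At every point $\theta$ of a piece $E$, there is an admissible $(x,g)$ with*

$$\|g_n\|_x^2\le\sigma_n^2(\theta)\quad\text{for all }n\tag{8}$$

*such that, as $\theta'\to\theta$ in $E$,*

$$\mu(\theta')-\mu(\theta)=\sum_{k,s'}x(k)P_{\theta'}(s'|k)g(k,s')+o\big(\|P_{\theta'}-P_\theta\|_F+|\theta'-\theta|^2\big).\tag{9}$$

*Condition (2) is unnecessary where $F=\mathcal K$. Moreover, (1) alone implies that $\mu$ is piecewise differentiable and that, almost everywhere, some $x\in\mathcal X(\theta,\mu)$ satisfies*

$$(u\cdot\nabla\mu_n)^2\le\sigma_n^2\,u^\top I_xu\quad\text{for all }n\text{ and }u\in\mathbb R^M.\tag{10}$$

Condition (9) implies

$$\nabla\mu=\langle g,\psi\rangle_x,\tag{11}$$

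and the two are equivalent when $F=\mathcal K$. Otherwise (9) says more. Unusable pairs can be tried only $o(\sqrt T)$ times, so the throughput must be flat to second order in parameters that only those pairs reveal.

*Proof.* Let $n_k(T)$ and $n_{k,s'}(T)$ count the uses of $k$ and of the transition $(k,s')$. Put

$$x_T(k)=E_\theta n_k(T)/T,\qquad \mu_T(\theta)=E_\theta\sum_{t\le T}Z(t)/T,\qquad n_{\rm off}(T)=\sum_{k\notin F}n_k(T).$$

Each $\mu_T$ is analytic on $\Theta$.

*Step 1: Unusable pairs are rare.* The vector $x_T$ satisfies (3) up to $1/T$ and has throughput $\mu_T\to\mu$. All its limit points therefore lie in $\mathcal X(\theta,\mu)$. Hoffman's bound [10] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. With (2), it gives $E_\theta n_{\rm off}(T)=o(\sqrt T)$. This is our only use of (2).

By Egorov's theorem, we can cover almost all of $\Theta_0$ by compact pieces on each of which $F$ is constant and

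$$E_\theta|D(T)|^2\le C_0T,\qquad E_\theta n_{\rm off}(T)\le\delta_T\sqrt T,\qquad \delta_T\to0,$$

uniformly in $\theta$. Fix such a piece $E$. Constants below may depend on it.

*Step 2: Finite variance forces regularity.* Take $\theta,\theta'\in E$, and let $Q,Q'$ be the laws of the first $T$ slots. The quantity $H^2=\sum(\sqrt Q-\sqrt{Q'})^2$ is at most their relative entropy. The chain rule gives

$$H^2\le C\min\Big\{T|\theta'-\theta|^2,\ \ T\|P_{\theta'}-P_\theta\|_F^2+\delta_T\sqrt T|\theta'-\theta|^2\Big\}.\tag{12}$$

Let $Y=\sum_{t\le T}Z(t)/T-\mu_T(\theta)$ and $\Delta=|\mu_T(\theta')-\mu_T(\theta)|$. By Cauchy–Schwarz,

$$\Delta=\Big|\sum Y(\sqrt{Q'}-\sqrt Q)(\sqrt{Q'}+\sqrt Q)\Big|\le H\big(2\sqrt{C_0/T}+\Delta\big).$$

Also $|\mu_T-\mu|\le\sqrt{C_0/T}$ on $E$. Thus $H\le1/2$ implies

$$\Delta\le4H\sqrt{C_0/T},\qquad |\mu(\theta')-\mu(\theta)|\le4\sqrt{C_0/T}.\tag{13}$$

Taking $T$ to be a small multiple of $|\theta'-\theta|^{-2}$ shows that the bounded function $\mu$ is Lipschitz on $E$. The functions $\mu_T$ are also uniformly Lipschitz on $E$. For smaller $T$, use the first bound in (13). For larger $T$, compare $\mu_T$ with $\mu$.

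Next fix $\eta>0$ and take $T$ to be a small multiple of $(\|P_{\theta'}-P_\theta\|_F+\eta|\theta'-\theta|^2)^{-2}$. The second bound in (12) gives $H\le1/2$ once $|\theta'-\theta|$ is small enough. Hence, with $C$ independent of $\eta$, all sufficiently close points of $E$ satisfy

$$|\mu(\theta')-\mu(\theta)|\le C\big(\|P_{\theta'}-P_\theta\|_F+\eta|\theta'-\theta|^2\big).\tag{14}$$

*Step 3: Gradients converge after averaging.* Extend each $\mu_T|_E$ to $\mathbb R^M$ with a common Lipschitz constant. A subsequence converges locally uniformly to an extension of $\mu|_E$, and its gradients converge weakly in $L^2(E)$.

Lipschitz functions are differentiable almost everywhere, and two that agree on $E$ have equal gradients almost everywhere on $E$ [11]. Thus $\nabla\mu_T\rightharpoonup\nabla\mu$ along the subsequence. By Mazur's lemma, there are convex combinations of the $\nabla\mu_T$, with indices tending to infinity, that converge to $\nabla\mu$ almost everywhere on $E$. Fix a point $\theta$ of convergence and differentiability.

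*Step 4: Construction of $(x,g)$.* Define the centered function

$$y_T(k,s')=\frac1TE_\theta\Big[D(T)\Big(\frac{n_{k,s'}(T)}{P_\theta(s'|k)}-n_k(T)\Big)\Big].$$

It is bounded in $T$ by Cauchy–Schwarz. For every centered scalar $f$, we have $E_\theta[D(T)W_f(T)]/T=\sum P_\theta y_Tf$. We claim that

$$2\sum P_\theta y_{T,n}f-\|f\|_{x_T}^2\le E_\theta[D_n(T)^2]/T,\tag{15}$$

$$\sum P_\theta y_T\psi_i=\partial_i\mu_T(\theta),\tag{16}$$

$$\sum P_\theta(w\cdot y_T)f=\langle\phi1_F,f\rangle_{x_T}+o(1)\quad\text{for every conservation law.}\tag{17}$$

Inequality (15) is $E_\theta(D_n-W_f)^2\ge0$. Identity (16) follows by differentiating the likelihood.

For (17), use (5) to write $w\cdot D(T)=W_{\phi1_F}(T)+R_T$, where $|R_T|\le C(1+n_{\rm off}(T))$. Then $\|R_T\|_{L^1}=o(\sqrt T)$. Also $\|R_T\|_{L^2}=O(\sqrt T)$, since this holds for the other two terms. Interpolation gives $\|R_T\|_{L^{4/3}}=o(\sqrt T)$. Since $\|W_f(T)\|_{L^4}=O(\sqrt T)$, Hölder's inequality proves (17).

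These relations are linear in $(x_T,y_T)$. Apply the convex combinations of Step 3 and take a limit point $(x,y)$. Then $x\in\mathcal X(\theta,\mu)$. If $x(k)=0$, testing the limit of (15) with large multiples of $y_n1_{\{k\}}$ shows that $y(k,\cdot)=0$. Set $g=y/x$, with $g=0$ where $x=0$.

In the limit, (15) with $f=g_n$ gives (8), and (16) gives (11). Cauchy–Schwarz then gives (10). None of these three conclusions used the bound on $n_{\rm off}$. Relation (17) with $f=(w\cdot g-\phi)1_{\{x>0\}}$ gives admissibility. Summing (15) over $n$ before taking the limit also gives

$$\sum_n\|g_n\|_x^2\le\limsup_{T\to\infty}E_\theta|D(T)|^2/T.\tag{18}$$

*Step 5: The remainder in (9).* The analytic map $\theta\mapsto P_\theta|_F$ has locally constant rank outside a null set. There it has local coordinates $\theta=(\theta_o,\theta_u)$ in which it depends only on $\theta_o$, and $\|P_{\theta'}-P_\theta\|_F$ is comparable to $|\theta_o'-\theta_o|$.

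By Fubini's theorem, almost every $\theta\in E$ is a density point of its slice with $\theta_u$ fixed. Given a nearby $\theta'\in E$, we can therefore choose $\theta''=(\theta_o'',\theta_u)\in E$ with $|\theta_o''-\theta_o'|=o(|\theta_o'-\theta_o|)$. Take $\theta''=\theta$ if $\theta'_o=\theta_o$.

The sum in (9) is a smooth function of $\theta_o'$ that vanishes at $\theta$. By (11), it equals $\mu(\theta'')-\mu(\theta)+o(|\theta_o'-\theta_o|)$. By (14),

$$\mu(\theta')-\mu(\theta'')=o\big(|\theta_o'-\theta_o|+|\theta'-\theta|^2\big).$$

Together these prove (9). ∎

## V. Scheduling Policy with Matching Inner Bound

**Theorem 2.** *A profile is in the region if, piecewise, there are admissible pairs satisfying (8) and (9).*

The inner and outer bounds thus coincide. We prove Theorem 2 by constructing a policy. It measures deficits against an estimated target, and the error of that target is designed to be the fluctuation prescribed by $g$. We make no claim about its computational cost for arbitrary measurable profiles.

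### A. The Estimated-Deficit Policy

Let $\Pi_\theta$ be the orthogonal projection onto $V_\theta$. Let $B_\theta y$ be the shortest vector in $\mathcal N_\theta$ with throughput $\Pi_\theta y$.

By Lusin's theorem, we may assume that the pieces are compact, with $\mu,\sigma^2$ continuous and $F$ constant on each. The requirements on $(\theta,x,g,x^\circ)$ then define a Borel set. The Jankov–von Neumann theorem [12] gives a Lebesgue measurable selection $x_\theta,g_\theta,x_\theta^\circ$.

Applying the theorems of Lusin and Egorov, we obtain disjoint compact pieces $E_1,E_2,\dots$ covering almost all of $\Theta_0$. On each, these selections and $B_\theta,\Pi_\theta$ are continuous, and (9) holds uniformly. Let $\omega_i(\delta)\to0$ be a nondecreasing modulus that bounds the changes in $x$ and $g$, and the factor hidden in the $o(\cdot)$ of (9), for points of $E_i$ at distance at most $\delta$.

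Put $a_{i,1}=1$ and $a_{i,l}=\min\{1,\omega_i(l^{-1/2})^{1/2}\}$ for $l>1$. Define

$$\epsilon_{i,j}=\sup_{l\ge1}a_{i,l}\min\Big\{1,\frac{\log(l+2)}{\log(j+2)}\Big\}.$$

As $j$ grows, $\epsilon_{i,j}$ decreases to zero, while $\epsilon_{i,j}\log(j+2)$ is nondecreasing and at least one. For large $j$, we have $\omega_i(j^{-1/2})\le\epsilon_{i,j}^2$.

Epoch $j$ starts after slot $t_j=j^3$ and has length $L_j=t_{j+1}-t_j$. At its start, let $\hat P$ be the empirical transition kernel, with arbitrary rows for unused pairs. The controller proceeds as follows.

1. Choose the least $i\le j$ for which some $\vartheta\in E_i$ has $\|\hat P-P_\vartheta\|\le j^{-1/2}$. If there is none, use uniformly random actions throughout the epoch.
2. Among these $\vartheta$, choose a minimizer $\hat\theta$ of
$$\zeta_j(\vartheta)=t_j^{1/2}\|\hat P-P_\vartheta\|_F+t_j^{1/4}\|\hat P-P_\vartheta\|,$$
where $F$ is the usable set of $E_i$.
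3. Compute the deficit and a truncation factor:
$$d_j=t_j\mu(\hat\theta)+\sum_{t\le t_j}\big(g_{\hat\theta}(K_t,S_t)-Z(t)\big),\qquad \gamma_j=\min\{1,j^{7/4}/|d_j|\}.$$
4. Use uniformly random actions for $\lceil\epsilon_{i,j}\sqrt j\rceil$ slots. For the rest of the epoch, follow the policy of
$$x^{(j)}=(1-\epsilon_{i,j})x_{\hat\theta}+\epsilon_{i,j}x^\circ_{\hat\theta}+\gamma_jB_{\hat\theta}d_j/L_j.\tag{19}$$
Omit the last term if (19) is not positive on $F$.

### B. Analysis

Fix $\theta\in E_i$. Write $x,g,\Pi$ for the values at $\theta$, and put $\epsilon_j=\epsilon_{i,j}$ and $\zeta_j=\zeta_j(\theta)$. Constants may depend on $\theta$ and $E_i$. The notation $\tilde O$ hides powers of $\log j$.

A statement holds *eventually* if it holds for all $j\ge J$, where the random index $J$ has finite moments of all orders. We enlarge $J$ polynomially a finite number of times. In particular, the slots preceding an earlier value of $J$ can be assumed to number at most $j$.

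**Lemma 2.** *Eventually the policy selects $E_i$, keeps the last term in (19), and satisfies*

$$\zeta_j=\tilde O(1),\qquad |\hat\theta-\theta|=\tilde O(j^{-3/4}),$$

$$n_k(t_j)=t_jx(k)+O(\epsilon_jt_j),\qquad n_{\rm off}(t_j)=O(\epsilon_j\sqrt{t_j}).$$

*Moreover, $\|\zeta_j1_{\{j\ge J\}}\|_{L^4}=O(\epsilon_j^{-1/2})$.*

*Proof.* By (A2) and compactness, solutions of Poisson's equation can be bounded uniformly over stationary policies. Likewise, stationary frequencies are Lipschitz in the parameter on $E_i$, uniformly over these policies.

The following statements fail in epoch $j$ with probability smaller than every power of $1/j$. They therefore hold eventually.

* **(a)** Each visited row of $\hat P$ has error $O(\log j/\sqrt{n_k(t_j)})$. The outcomes of successive uses of $k$ are i.i.d., so this follows from Hoeffding's inequality and a union bound over the number of uses.
* **(b)** In each phase of the epoch, of length $L$, every transition count is within $\sqrt L\log j$ of its stationary value. This follows from Poisson's equation and Azuma's inequality.
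* **(c)** The second phase uses at most $\log^2j$ pairs outside the selected usable set. The states of that set form the recurrent class, and the default actions reach it in a time with a geometric tail.

By (b), exploration eventually gives $n_k(t_j)\ge cj^{3/2}/\log j$ for every $k$, whichever pieces are selected. Thus $\|\hat P-P_\theta\|=\tilde O(j^{-3/4})$. The kernel $P_\theta$ has positive distance from the kernels of $E_1\cup\dots\cup E_{i-1}$. Hence $E_i$ is eventually selected, and $\theta$ is a candidate in the minimization.

By (A1) and compactness, $|\vartheta-\theta|\le C\|P_\vartheta-P_\theta\|$ on $E_i$. So $|\hat\theta-\theta|=O(j^{-1/2})$. The last term in (19) is $O(j^{-1/4})=o(\epsilon_j)$, so it is kept. The true stationary frequencies in the second phase are $x^{(j)}+O(j^{-1/2})$, which is at least $c\epsilon_j$ on $F$. Eventually, therefore,

$$n_k(t_j)\ge c\epsilon_jt_j\quad(k\in F),\qquad n_k(t_j)\ge c\epsilon_j\sqrt{t_j}\quad(k\in\mathcal K).\tag{20}$$

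Now (a) gives $\zeta_j=\tilde O(1)$. Since $\zeta_j(\hat\theta)\le\zeta_j$,

$$\|\hat P-P_{\hat\theta}\|_F+\|P_{\hat\theta}-P_\theta\|_F\le3\zeta_jt_j^{-1/2},\qquad |\hat\theta-\theta|\le C\zeta_jt_j^{-1/4}.\tag{21}$$

This proves the bound on $\hat\theta$ and shows that $x^{(j)}=x+O(\epsilon_j)$.

The two count estimates follow by summing (b), (c), and the exploration lengths over epochs. Here we use $\sum_{l\le j}\epsilon_ll^b=O(\epsilon_jj^{b+1})$ for $b=1/2$ and $b=2$, which holds because $\epsilon_l\log(l+2)$ is nondecreasing.

Finally, for bounded i.i.d. variables, the supremum of the errors of all sample means of size at least $L$ has $L^4$ norm $O(L^{-1/2})$. This is Doob's inequality for reverse martingales. Together with (20), it gives the moment bound. ∎

**Theorem 3.** *Under the estimated-deficit policy, for every $\theta\in\bigcup_iE_i$,*

$$\|D(T)-W_g(T)\|_{L^2}=o(\sqrt T).$$

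*Consequently, (2) holds and $E_\theta[D_n(T)^2]/T\to\|g_n\|_x^2$.*

*Proof.* Let $e_j=W_g(t_j)-D(t_j)$.

*The estimated deficit approximates $e_j$.* Since $g_{\hat\theta}$ is centered at $\hat\theta$ and $g$ is centered at $\theta$,

$$\begin{aligned}d_j-e_j={}&t_j\Big[\mu(\hat\theta)-\mu(\theta)-\sum x(k)P_{\hat\theta}\,g\Big]\\&+\sum\big(t_jx(k)-n_k\big)(P_{\hat\theta}-P_\theta)g+\sum n_k(\hat P-P_{\hat\theta})(g_{\hat\theta}-g).\end{aligned}$$

The sums range over transitions from $F$. By (9), (21), and Lemma 2, eventually

$$|d_j-e_j|\le C\sqrt{t_j}\,(\epsilon_j\zeta_j+\epsilon_j^2\zeta_j^2).\tag{22}$$

*The uncontrollable part of $e_j$ is small.* Take $w\perp V_\theta$ and its conservation law from Lemma 1. Admissibility and (5) give

$$w\cdot e_j=-\sum_{t\le t_j:\,x(K_t)=0}\phi(K_t,S_t)+O(1).$$

Pairs outside $F$ eventually contribute $O(\epsilon_j\sqrt{t_j})$. The other terms form a martingale with second moment $O(\epsilon_jt_j)$, by Lemma 2. By (a), their sum is also eventually $\tilde O(\sqrt{t_j})$.

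Let $b_j=|d_j-e_j|+|e_j-\Pi e_j|$. These estimates, (22), and Lemma 2 show that eventually $b_j=\tilde O(j^{3/2})$, and that

$$\|b_j1_{\{j\ge J\}}\|_{L^2}=o(j^{3/2}).\tag{23}$$

*The policy removes the controllable part.* Under $\hat\theta$, the throughput of (19) is $\mu(\hat\theta)+\gamma_j\Pi_{\hat\theta}d_j/L_j$. The true throughput of its policy differs from this by $O(|\hat\theta-\theta|)$. By (9), also $\mu(\hat\theta)-\mu(\theta)=O(|\hat\theta-\theta|)$. Statement (b) therefore gives, eventually,

$$e_{j+1}=e_j-\gamma_j\Pi_{\hat\theta}d_j+\tilde O(j^{5/4}).$$

Put $u_j=|\Pi e_j|$. We have $|d_j|\le u_j+b_j$, and eventually $\Pi_{\hat\theta}$ is within $1/2$ of $\Pi$ in operator norm. Hence

$$u_{j+1}\le(1-\gamma_j/2)u_j+2b_j+\tilde O(j^{5/4}).\tag{24}$$

If $\gamma_j<1$, then $\gamma_ju_j\ge j^{7/4}-b_j$, so eventually $u_{j+1}\le u_j$. If $\gamma_j=1$, then $u_{j+1}\le\max\{u_j,\tilde O(j^{3/2})\}$. Since $u_J=O(J^3)$, it follows that eventually $u_j=\tilde O(j^{3/2})$ and $\gamma_j=1$.

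On the event $J\le j/2$, iterate (24) from $\lceil j/2\rceil$ and apply (23). On its complement, use $e_j=O(j^3)$ and the moments of $J$. We obtain $\|e_j\|_{L^2}=o(j^{3/2})$.

Within epoch $j$, the accumulated drift of $D$ is eventually at most $|d_j|+\tilde O(j^{5/4})$. By Poisson's equation, its remaining increment has $L^2$ norm $O(j)$, as does the increment of $W_g$. The estimate thus extends to every $T$.

Finally, $E_\theta W_g(T)=0$, and Lemma 2 gives $E_\theta[W_{g_n}(T)^2]/T\to\|g_n\|_x^2$. This proves Theorem 3, and with (8) it proves Theorem 2. ∎

## VI. Applications

### A. The Optimal Convergence Constant for NUM

Let $\mu^*(\theta)$ maximize a concave utility $U$ over the feasible throughputs. Assume that $U$ is $C^2$ with negative definite Hessian near each $\mu^*(\theta)$. The maximizer is then unique and continuous in $\theta$. Define

$$\kappa(\theta)=\min\Big\{\sum_n\|g_n\|_x^2:\ (x,g)\text{ admissible for }\mu^*,\ \ \langle g,\psi\rangle_x=\nabla\mu^*(\theta)\Big\}.\tag{25}$$

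In the variables $x$ and $y=xg$, this is a convex program with linear constraints and compact sublevel sets.

**Theorem 4.** *The map $\mu^*$ is piecewise differentiable, and $\kappa$ is finite almost everywhere. Every policy satisfies*

$$\limsup_{T\to\infty}\ T\,E_\theta\Big|\frac1T\sum_{t\le T}Z(t)-\mu^*(\theta)\Big|^2\ge\kappa(\theta)$$

*at almost every $\theta$ where it satisfies (2) for $\mu^*$. One policy satisfies (2) and attains $\kappa(\theta)$ as a limit almost everywhere.*

*Proof.* Consider the parameters with a given usable set $F$. Since $x^\circ$ is positive on $F$, the vector $\mu^*$ maximizes $U$ over the affine hull of the throughputs of frequency vectors supported on $F$.

This hull is spanned by throughputs of deterministic policies, which are analytic functions of $P_\theta|_F$. Its dimension is locally constant outside a null set. By the implicit function theorem, $\mu^*$ agrees piecewise with a $C^1$ function of the coordinate $\theta_o$ from Section IV. For this map, (11) therefore implies (9).

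We next show that (25) is feasible. Choose $x=x_\theta^\circ$ piecewise continuously, as in Section V. By Lemma 1, there is a centered vector function $\Phi$ on $F$ with $w\cdot\Phi=\phi$ for every conservation law. For $\theta'$ in the same piece, (3) and (4) give

$$w\cdot\big(\mu^*(\theta')-\mu^*(\theta)\big)=\sum x^\circ_{\theta'}(k)(P_{\theta'}-P_\theta)\phi.$$

At density points, the matrix $R=\nabla\mu^*-\langle\Phi,\psi\rangle_x$ thus satisfies $w^\top R=0$. It also vanishes on the null space of $I_x$, which consists of the $\theta_u$ directions. Hence $g=\Phi+RI_x^+\psi$ on $F$, extended by zero, is feasible. Here $I_x^+$ is the pseudoinverse.

The lower bound follows from (11) and (18), applied on the set where the limit superior is finite and (2) holds. Theorem 3, applied to a measurable choice of minimizers, gives the matching policy. ∎

### B. Observed ON-OFF Channels

Recall that $c_n=\nabla\mu_n^\top I^{-1}\nabla\mu_n$ and $c=\nabla m^\top I^{-1}\nabla m$.

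**Theorem 5.** *In the model of Section III-A, a profile with interior means is in the region if and only if $\mu$ is piecewise differentiable and, almost everywhere,*

$$\sigma_n^2\ge c_n\ \text{ for all }n,\qquad \sum_n\sqrt{\sigma_n^2-c_n}\ge\sqrt{v^2-c}.\tag{26}$$

*For a profile with $\sum_n\sigma_n=v>0$, condition (26) can be replaced by*

$$\nabla\mu_n=\frac{\sigma_n}{v}\nabla m\quad\text{for all }n.\tag{27}$$

*Necessity does not require (2).*

*Proof.* Admissibility says that $\sum_ng_n=\phi$. Condition (11) fixes the projection of $g_n$ onto the span of the scores. This projection is $\nabla\mu_n^\top I^{-1}\psi$, and its squared norm is $c_n$.

By (6) and $\sum_n\mu_n=m$, these projections sum to that of $\phi$. The orthogonal remainders are constrained only to sum to the remainder $\phi^\perp$, whose squared norm is $v^2-c$. The triangle inequality gives (26). Conversely, divide $\phi^\perp$ among the clients in proportion to $\sqrt{\sigma_n^2-c_n}$ and apply Theorem 2.

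If $\sum_n\sigma_n=v$, then

$$v=\Big\|\sum_ng_n\Big\|_x\le\sum_n\|g_n\|_x\le v.$$

This forces $g_n=(\sigma_n/v)\phi$. By (6), that choice satisfies (11) exactly when (27) holds. ∎

If the whole channel transition matrix is unknown, the scores span all centered functions of channel transitions. Then $c=v^2$, and (26) reduces to $\sigma_n^2\ge c_n$. Raising one client's variance can no longer lower another's.

The next result identifies the smooth designs that stay on the frontier of [1].

**Corollary 1.** *Consider a profile near $\theta_0$ with interior $C^1$ means, continuous $\sigma_n>0$, and $\sum_n\sigma_n=v$. Suppose $\nabla m(\theta_0)\ne0$. The profile is achievable on a neighborhood of $\theta_0$ if and only if there are $C^2$ utilities with $U_n'>0>U_n''$ such that, near $\theta_0$, the vector $\mu(\theta)$ maximizes $\sum_nU_n(\mu_n)$ over the feasible throughputs and*

$$\sigma_n=v\,\frac{1/|U_n''(\mu_n)|}{\sum_l1/|U_l''(\mu_l)|}.\tag{28}$$

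*Proof.* At an interior maximizer, all $U_n'(\mu_n)$ are equal. Differentiating this relation and $\sum_n\mu_n=m$ shows that (28) implies (27).

Conversely, use $m$ as one local coordinate. Condition (27) gives $\mu_n=f_n(m)$ with $f_n'=\sigma_n/v>0$. Define $U_n'(f_n(m))=1/m$ locally, and extend $U_n$ with $U_n'>0>U_n''$. The marginal utilities are equal, so $\mu$ is the maximizer. Since $U_n''f_n'=-1/m^2$ and $\sum_nf_n'=1$, (28) follows. ∎

NUM therefore does control variances. The slopes of the utilities set the means, and their curvatures set the shares of the channel fluctuation.

Up to a factor and additive constants, the AoI approximation of [1] leads to minimizing

$$\sum_n\alpha_n\Big(\frac{\sigma_n^2}{\mu_n^2}+\frac1{\mu_n}\Big)\quad\text{over feasible }\mu\text{ and }\sum_n\sigma_n\ge v.\tag{29}$$

**Corollary 2.** *Consider independent Gilbert–Elliott channels and positive weights $\alpha_n$ that are not all equal. No policy attains a minimizer of (29) with interior means, in the sense of (1), on a parameter set of positive measure.*

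*Proof.* Scaling all transition probabilities by a common factor leaves $m$ unchanged, so $\theta\cdot\nabla m=0$. As the factor tends to zero, every autocovariance of the total service is nonnegative and tends to $m(1-m)$. Thus $v^2\to\infty$. By analyticity, both $v^2$ and $\theta\cdot\nabla v^2$ are nonzero almost everywhere.

Suppose that a policy attains such a minimizer on a set of positive measure. There $\sum_n\sigma_n=v$, so (27) gives $\theta\cdot\nabla\mu_n=0$ almost everywhere.

Minimizing (29) over $\sigma$ leaves $v^2/\Psi+\sum_n\alpha_n/\mu_n$, where $\Psi=\sum_n\mu_n^2/\alpha_n$. Interior optimality requires that

$$\frac{2v^2\mu_n}{\alpha_n\Psi^2}+\frac{\alpha_n}{\mu_n^2}$$

be the same for every $n$. Differentiating in direction $\theta$ at a density point shows that all $\mu_n/\alpha_n$ are equal. Then all $\alpha_n/\mu_n^2$ are equal too. This forces equal weights, a contradiction. ∎

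Corollary 2 concerns exact attainment of the approximate AoI objective. It does not rule out approaching that value with throughput functions that jump between small parameter cells.

### C. Unreliable Links and Video Outage

**Theorem 6.** *In the model of Section III-B, a profile with positive feasible means is in the region if and only if $\mu$ is piecewise differentiable and, almost everywhere,*

$$\sigma_n^2\ge\sum_l\frac{p_l^2(1-p_l)}{\mu_l}\Big(\frac{\partial\mu_n}{\partial p_l}\Big)^2\quad\text{for all }n.\tag{30}$$

*Necessity does not require (2).*

*Proof.* Necessity is (10). For sufficiency, take $g_n=\nabla\mu_n^\top I_x^{-1}\psi$. Differentiating $\sum_n\mu_n/p_n=1$ gives

$$\Big\langle\sum_ng_n/p_n,\psi_l\Big\rangle_x=\mu_l/p_l^2=\langle\phi,\psi_l\rangle_x.$$

By (7), both $\sum_ng_n/p_n$ and $\phi$ lie in the span of the scores. They are therefore equal, and Theorem 2 applies. ∎

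Proportional fairness means $\mu_n=p_n/N$. Then (30) becomes $\sigma_n^2\ge p_n(1-p_n)/N$, which is the variance of round robin. With known reliabilities, the policy of [2] delivers the same means with

$$\sigma_n^2=\frac{p_n^2}{N^3}\sum_l\Big(\frac1{p_l}-1\Big).$$

The ratio is of order $N$ when the reliabilities are bounded away from zero and one.

We finish by relating this loss to actual packet drops. A policy has *lag* at most $\beta$ for client $n$ at $\theta$ if, for all $t\le T$ and every history $H^t$,

$$\big|E_\theta[D_n(T)-D_n(t)\mid H^t]\big|\le\beta.$$

By Poisson's equation, a time-invariant finite-memory scheduler has finite lag if its joint chain with the network has one recurrent class.

Let client $n$ stream at its long-term throughput, generating $\lfloor\mu_nt\rfloor$ packets by slot $t$. The scheduler does not observe this stream. Packets are served oldest first, and a packet is dropped when the $\ell$-th later packet is generated. A success with no waiting packet is wasted. Let $\mathrm{Out}_n$ be the limit superior of the expected drops per slot, and let $\sigma_n^2$ now denote the limit superior in (1).

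**Theorem 7.** *If the lag is at most $\beta$, then*

$$\mathrm{Out}_n\ge\frac{\sigma_n^2}{2(\ell+2\beta+2)}.\tag{31}$$

*Fix the other reliabilities. Suppose the lag is at most $\beta$ for all $p_n\in[1/3,2/3]$, and $\mu_n$ is within $10\%$ of $p_n/N$ at both endpoints. Then the average of $\mathrm{Out}_n$ over this interval is at least*

$$\frac1{28N(\ell+2\beta+2)}.$$

*Proof.* Fix $T$, and let $b_t=E[D_n(T)-D_n(t)\mid H^t]$. The martingale $D_n(t)+b_t$ has increments $\xi_t$ with $|\xi_t|\le2\beta+1$ and $\sum_tE\xi_t^2=\operatorname{Var}D_n(T)$.

Let $Q_t\in[0,\ell]$ be the backlog. Let $R_t\in[-1,1]$ be the number of drops minus the number of wasted successes in slot $t$. The process

$$Y_t=Q_t-b_t+\mu_nt-\lfloor\mu_nt\rfloor-(\ell+1)/2$$

satisfies $|Y_t|\le(\ell+1)/2+\beta$ and $Y_t+R_t=Y_{t-1}-\xi_t$. Squaring and taking expectations gives

$$E\xi_t^2\le EY_t^2-EY_{t-1}^2+(\ell+2\beta+2)E|R_t|.$$

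Also $E\sum_tR_t=O(1)$, so the expected numbers of drops and wasted successes differ by $O(1)$. Summing over $t$ and using $|ED_n(T)|\le\beta$ proves (31).

For the second claim, put $V_T=\operatorname{Var}D_n(T)/T$. Differentiating the likelihood and applying Cauchy–Schwarz gives

$$\Big(\frac{\partial\mu_{T,n}}{\partial p_n}\Big)^2\le\frac{V_T\,\mu_{T,n}}{p_n^2(1-p_n)}\le\frac{27}{2}V_T\,\mu_{T,n}$$

on the interval. Integrating the derivative of $\sqrt{\mu_{T,n}}$ yields

$$\Big(\sqrt{\mu_{T,n}(2/3)}-\sqrt{\mu_{T,n}(1/3)}\Big)^2\le\frac38\operatorname{avg}V_T.$$

Since $V_T\le(2\beta+1)^2$, the reverse Fatou lemma gives

$$\operatorname{avg}\sigma_n^2\ge\frac8{3N}\Big(\sqrt{3/5}-\sqrt{11/30}\Big)^2>\frac1{14N}.$$

Combining this with (31) completes the proof. ∎

## VII. Related Works

Guo et al. [1] introduced the second-order capacity region and a deficit policy that attains its interior. Wang and Hou treated unreliable links [2] and multiple channels [3]. Hsieh and Hou [4] related temporal variance to video outage through a Brownian approximation. The capacity results in [1]–[3] allow a different policy for each channel law. Ours requires one policy for a whole family of laws.

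Gradient scheduling converges without channel statistics [5], [6]. For observed i.i.d. channels, Neely proved an $O(\log T/T)$ utility gap [7] and a converse of the same order for a particular system [8]. Theorem 4 concerns mean-square throughput error instead. It gives the exact constant at almost every parameter and allows observations that depend on the actions. Throughput maximization over unknown Markov channels is studied in [13]. Mandl [14] developed the classical limit theory for estimation and control of Markov chains with an average-reward criterion.

The principle behind (10) is the Cramér–Rao inequality. Its asymptotic validity outside a null set goes back to Le Cam [15] and Bahadur [16]. The two-point argument in Section IV and the one-step correction in our target are standard statistical tools [17]. Duchi and Ruan [18] use perturbations of optimal solutions to obtain efficiency bounds in stochastic optimization. Related inequalities are known in physics as fluctuation–response inequalities [19]. In our problem, the estimate is the service actually delivered. It must obey the network's conservation laws, and it also determines which observations are available. The contribution is to characterize these constraints together and attain them.

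Selecting the first plausible parameter set follows an idea of Cover [20]. The allocation (28) has the form of Wilson's rule for sharing risk in proportion to risk tolerance [21]. Here it follows from the need to operate without channel statistics.

## VIII. Conclusion

Under (A1)–(A2), we characterized the means and temporal variances that one policy can deliver at almost every parameter with cumulative bias $o(\sqrt T)$. The fluctuations of the deliveries must obey the network's conservation laws and reproduce the response of the throughput to the unknown statistics. The estimated-deficit policy shows that these conditions are also sufficient.

The characterization gives the optimal mean-square convergence constant for smooth, strongly concave NUM and closed-form regions for two standard wireless models. In the ON-OFF model, it shows that the smooth, nondegenerate interior designs that stay on the known-statistics frontier are locally those of NUM.
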